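# Team Perimeter Defense of Conical Environments: Order-Optimal Randomized Ratios, and a Deterministic Ratio Below 2 for Slow Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $M$ unit-speed vehicles with capture radius $r$ defends a perimeter of radius $\rho$ in a cone of unit radius and angle $2\theta$. Intruders appear arbitrarily on the circumference and move radially inward at speed $v<1$. We determine the optimal randomized competitive ratio, up to absolute constants, for all parameters. When $2r\le1-\rho$, it is $\Theta\big(1+\theta v/(1-\rho+Mr)\big)$, and it is asymptotic to $\max\{1,\theta v/(Mr\sqrt{1+v^2})\}$ as $Mr/(1-\rho)\to\infty$. Deterministic algorithms attain the same order once the team is a constant factor larger than the smallest team with a finite deterministic ratio. We also give a deterministic $1.99$-competitive algorithm for every $M$, $r$ and $\theta$, provided that $\rho\ge\rho_0>0$ and that $(1-\rho)/v$ exceeds a constant depending only on $\rho_0$. Computation time is not restricted.

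## I. Introduction

This paper studies a team of vehicles that must intercept intruders moving radially toward a perimeter in a cone. Each intruder is revealed only when it enters the environment. The team is compared with an equally large offline team that knows all arrivals in advance. We ask how the best possible competitive ratio depends on the geometry, the intruder speed, the capture radius and the team size.

Perimeter defense is often treated as a game among a fixed set of players [1]. Competitive analysis, which allows arbitrarily many coordinated arrivals, was applied to a line in [2] and to a cone by Bajaj et al. [3]. For one vehicle, [3] gives $1$- and $2$-competitive sweeping algorithms, which require $v\le r/(\theta(\rho+r))$. A third algorithm tolerates faster intruders, but its ratio has order $\theta\rho/r$. All three guarantees therefore degenerate as $r\to0$. That paper asks where the optimal ratio crosses $2$, and what cooperating vehicles can achieve. Later work treats teams in particular parameter regimes [4] and tree environments [5]. We are not aware of matching bounds across the parameter space.

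A related problem is online routing to static requests with time windows. There, one server can achieve a constant ratio if the windows are long compared with the diameter, but in general not if they are short [6]–[8]. Search theory studies patrols that cannot see the intruders, and bounds their performance by the area they sweep [9], [10].

Our contributions are as follows. Let $T=(1-\rho)/v$ be an intruder's travel time. Let $w$ be the sweep width defined in (1), which equals $2r\sqrt{1+v^2}/v$ when $2r\le1-\rho$.

1. For all parameters, the optimal randomized ratio is $\Theta(1+\theta/(T+Mw))$. For an absolute constant $C$, the deterministic ratio has the same order if $M\ge C(1+\theta/(T+r))$. It is infinite if $M\le\theta/(13(T+r))$.
2. If $2r\le1-\rho$ and $Mr/(1-\rho)\to\infty$, the randomized ratio is $(1+o(1))\max\{1,2\theta/(Mw)\}$. The deterministic ratio is the same if also $r/(1-\rho)\to0$ and $MT/\theta\to\infty$.
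3. If $\rho\ge\rho_0$ and $T\ge T_0(\rho_0)$, a deterministic algorithm is $1.99$-competitive, however small $r$ is. For $\rho$ and $\theta$ bounded below, this locates the crossing of $2$ up to a constant factor in $T+Mw$. Against an offline team with capture radius $(1-\varepsilon)r$, the ratio improves to $e/(e-1)+\varepsilon$ for $T\ge T_0(\rho_0,\varepsilon)$.

Several tools are borrowed. Batching requests and shifting optimal tours in time appear in [6], [11]. The swept-area bound and convoy patrols are classical [9], [10]. The third result uses potentials from online allocation with free disposal [12], [13], and the gain from allocating a whole batch at once [14]. It also uses Karp's patching of tours [15] and Alon's necklace theorem [16].

Section II defines the problem, and Section III proves the lower bounds. Section IV presents three algorithms. Section V combines the bounds, and Section VI concludes.

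## II. Problem Description

In polar coordinates, the environment is $\mathcal E=\{(y,\alpha):0\le y\le1,\ |\alpha|\le\theta\}$, where $0<\theta\le\pi$. The perimeter has radius $\rho<1$. Put $h=1-\rho$ and $T=h/v$, where $0<v<1$. An intruder with *label* $(\alpha,s)$ is released at time $s\ge0$. It is located at $(1-v(t-s),\alpha)$ for $t\in[s,s+T]$, and $s+T$ is its *deadline*. An input $I$ is a finite multiset of labels.

Each of $M$ vehicles moves in $\mathcal E$ with speed at most $1$. An intruder is captured if it is within Euclidean distance $r$ of a vehicle at some time in $[s,s+T]$, where $0<r<\rho$. The *sweep width* is

$$
w=\begin{cases}2r\sqrt{1+v^2}/v,&2r\le h,\\ T+2r,&2r>h.\end{cases}\tag{1}
$$

The width of a sector means its angle. The *middle circle* is the circle of radius $1-h/2$.

An online algorithm chooses initial positions without seeing the input. It then moves the vehicles using only the releases so far. Let $\mathcal O_m(I)$ be the largest number of intruders that $m$ vehicles can capture when their paths and initial positions may depend on $I$. Our lower bounds also hold if all vehicles must start at the origin, since every release can be postponed by one time unit.

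**Definition 1 (Competitive Ratio).** Let $A(I)$ be the number of intruders captured by algorithm $A$. Then $A$ is $c$-competitive if $\mathcal O_M(I)\le c\,\mathbb E[A(I)]$ for every fixed input $I$. We write $c_{\rm det}$ and $c_{\rm rand}$ for the infimum of such $c$ over deterministic and randomized algorithms, respectively. Thus $1\le c_{\rm rand}\le c_{\rm det}$.

*Problem Statement:* Determine $c_{\rm rand}$ and $c_{\rm det}$ as functions of $(\theta,\rho,v,r,M)$.

## III. Fundamental Limits

We begin with three geometric facts. For $a\ge0$, let $S_a(y,\alpha)=(\max\{y-a,0\},\alpha)$. Over a time $d$, every intruder moves by the map $S_{vd}$.

**Lemma III.1.** *The map $S_a$ is $1$-Lipschitz on the plane and maps $\mathcal E$ into itself.*

*Proof.* The squared distance between $(y,\alpha)$ and $(y',\alpha')$ is $(y-y')^2+4yy'\sin^2\frac{\alpha-\alpha'}2$. The map increases neither term, and it preserves angles. ∎

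The next lemma is a coarse version of Angular Sweep [3].

**Lemma III.2.** *One vehicle, moving open loop, can capture every intruder in a sector of width at most $w/3$.*

*Proof.* Move back and forth along the middle circle at unit angular speed. Each intruder is within radial distance $r$ of that circle for a time $\min\{2r,h\}/v$. This motion therefore protects any width up to $\min\{r/v,T/2\}$. If $2r\le h$, this is at least $w/3$. If $2r>h$, the vehicle may instead stand on the middle circle and protect width $2r$, and $\max\{T/2,2r\}\ge w/3$. ∎

**Lemma III.3.** *Suppose all releases occur in $[0,\tau]$, and $b:=\tau+2T+r<1/2$.*

*(i) A vehicle that captures an intruder at angle $\alpha$ starts at angular distance less than $2b$ from $\alpha$, modulo $2\pi$.*

*(ii) Suppose the labels are distinct points of a square grid of mesh $\delta$, in a fixed sector of width less than $2\pi$. As $\delta\to0$, uniformly over paths, one vehicle captures at most $\delta^{-2}\big(w(\tau+4T)/(1-b)+o(1)\big)$ intruders.*

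*Proof.* A vehicle that makes a capture stays at radius at least $\rho-r-\tau-T\ge1-b$ throughout $[0,\tau+T]$. The segment joining it to a captured intruder lies in the same region. There, the map $(y,\alpha)\mapsto((1-b)\alpha,y)$ to a flat cylinder does not increase lengths. The angular distance in (i) is thus at most $(\tau+T+r)/(1-b)<2b$.

For (ii), first let $2r>h$. The captured intruders with a given release time lie in an arc of angle $(T+2r)/(1-b)$. Summing over the at most $\tau/\delta+1$ release times gives the bound.

Now let $2r\le h$. In the moving coordinates $((1-b)\alpha,y+vt)$, the intruders are stationary and each grid cell has area $(1-b)v\delta^2$. The vehicle's speed is at most

$$
\sqrt{1+v^2+2v\dot y}\le\sqrt{1+v^2}+\frac{v\dot y}{\sqrt{1+v^2}}.
$$

Between its first and last captures, its path therefore has length $\Lambda\le\sqrt{1+v^2}(\tau+T)+h+r$. The cells of captured intruders lie within $r+2\delta$ of this path. By the standard bound on the area of a tube, their total area is at most $2r\Lambda+\pi r^2+o(1)$. Since $2r\le h\le T$, this is at most $vw(\tau+4T)+o(1)$. ∎

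The lower bound uses a short, dense attack on one sector. The offline team can gather there beforehand, while most online vehicles cannot arrive in time.

**Theorem III.4 (Lower bounds).**

*(i) For all parameters, $c_{\rm rand}\ge\theta/(360(T+Mw))$.*

*(ii) If $2r\le h$, then $c_{\rm rand}\ge\big(1-82\sqrt{T/(Mw)}\big)\cdot2\theta/(Mw)$.*

*(iii) If $M\le\theta/(13(T+r))$, then $c_{\rm det}=\infty$.*

*Proof.* Let $\tau>0$ and $b<1/2$ be as in Lemma III.3. Suppose $0<\ell\le Mw/3$ and $n(\ell+4b)\le2\theta$. Take $n$ sectors of width $\ell+4b$ with disjoint interiors. Let $I_k$ be a grid of labels with $s\in[0,\tau]$, filling the central part, of width $\ell$, of sector $k$.

By Lemma III.2, $\mathcal O_M(I_k)=|I_k|=\delta^{-2}(\ell\tau+o(1))$. For each outcome of an online algorithm's random choices, Lemma III.3(i) shows that each vehicle makes captures on at most one of the inputs $I_k$. Summing over $k$, using Lemma III.3(ii) and letting $\delta\to0$ gives

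$$
c_{\rm rand}\ge\frac{n\ell}{Mw}\cdot\frac{\tau}{\tau+4T}\cdot(1-b).\tag{2}
$$

For (i), we may assume $\theta\ge20(T+Mw)$. Take $\tau=T$ and $\ell=Mw/3$. Since $r\le w/2$, we have $b<1/2$ and $\ell+4b\le12(T+Mw)$. We can thus take $n\ge\theta/(12(T+Mw))$, and (2) is at least $n/30$.

For (ii), put $\varepsilon=\sqrt{T/(Mw)}$. We may assume $\varepsilon<1/82$ and $Mw<2\theta$. Take

$$
\tau=\varepsilon Mw,\qquad n=\lceil6\theta/(Mw)\rceil\le8\theta/(Mw),\qquad \ell=2\theta/n-4b.
$$

Then $b\le3.5\tau\le22\varepsilon$, $n\ell\ge2\theta(1-56\varepsilon)$ and $\tau/(\tau+4T)\ge1-4\varepsilon$. Substituting in (2) proves (ii).

For (iii), take $\tau=0$, so that $b<1/2$. Divide the cone into $M+1$ equal sectors. Each has width at least $4b$, and one has no vehicle initially in its interior. By Lemma III.3(i), a single intruder on its bisector is lost. ∎

## IV. Algorithms

### A. Batch and Replay

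Assume $2r\le h$, and put $G=96\lceil8\theta/T\rceil$. This algorithm uses $Gm$ online vehicles to match $m$ offline vehicles.

Captures are made from radii in $[\rho-r,1]$, a range of length at most $3T/2$. Divide this region into $6$ equal rings and $\lceil8\theta/T\rceil$ equal sectors. Place a depot at the center of each cell, so that the whole cell is within travel time $T/4$ of it. Each depot holds eight squads of $2m$ vehicles.

Batch $j$ consists of the intruders released in $[t_j,t_j+T/4)$, where $t_j=jT/4$. At time $t_j+T/4$, compute $m$ optimal offline paths for this batch alone. For each such path $\gamma$, form two copies:

$$
\gamma(t)\ \text{ on }[t_j+\tfrac T2,\,t_j+\tfrac{5T}4],\qquad
S_{h/2}\big(\gamma(t-\tfrac T2)\big)\ \text{ on }[t_j+\tfrac T2,\,t_j+T].
$$

For each copy that makes a capture, take a vehicle from squad $j\bmod8$ of the cell containing its first capture position. The vehicle goes to that position, waits for the copy, and follows it to its end. It then retraces its route to the depot.

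**Theorem IV.1 (Batch and Replay competitiveness).** *If $2r\le h$, the $Gm$ vehicles capture at least $\mathcal O_m(I)$ intruders. Consequently $c_{\rm rand}\le G$ for every $M$, and $c_{\rm det}\le2G$ for $M\ge G$.*

*Proof.* Both copies are feasible by Lemma III.1. Each vehicle is in position by $t_j+T/2$. It is back by $t_j+9T/4$, when its squad is next needed.

Suppose $\gamma$ captures an intruder at time $t$. If $t\ge t_j+T/2$, so does the first copy. Otherwise $t+T/2$ precedes the intruder's deadline, and the second copy captures it by Lemma III.1. The algorithm thus obtains at least the sum of the batch optima, which is at least $\mathcal O_m(I)$.

For the randomized bound, simulate the algorithm with $m=M$. Divide the simulated vehicles into $G$ groups of $M$, and follow a uniformly random group. For the deterministic bound, take $m=\lfloor M/G\rfloor$ and use $\mathcal O_m(I)\ge(m/M)\mathcal O_M(I)$. ∎

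### B. Convoy

Again assume $2r\le h$. In this algorithm, vehicles move in step along the middle circle at angular spacing $w$. We call $s+T/2$ the *crossing time* of the intruder $(\alpha,s)$.

**Lemma IV.2.** *In a sector of width $g$, any $m>25$ vehicles have a randomized open-loop motion on the middle circle that captures each intruder with probability at least $(1-5/\sqrt m)\min\{1,mw/g\}$. This counts only captures within time $w/2$ of the crossing time.*

*Proof.* Put $a=w\sqrt m$ and $\ell=\min\{g,w(m-2\sqrt m-2)\}$. Identify the two ends of the sector and choose a uniformly random arc of width $\ell$. It consists of at most two intervals. Independently, let $z(t)\in[0,a]$ be a triangular wave with slopes $\pm1$ and uniformly random phase.

For an interval $[\beta,\beta+\ell']$, use $\lceil(\ell'+a)/w\rceil$ vehicles. This requires at most $m$ vehicles in total. The $k$th has nominal angle $\beta-a+(k-\frac12)w+z(t)$. Its actual angle is the nearest point of the interval, which only brings it closer to intruders in that interval.

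Consider an intruder in the chosen arc. With probability at least $1-1/\sqrt m$, the wave has a constant slope $\zeta$ within time $w/2$ of the crossing time. At the crossing time, the intruder's angle exceeds some nominal angle by $d$, where $|d|\le w/2$. At the time offset $u=\zeta d/(1+v^2)$, its squared distance from that vehicle is at most

$$
(d-\zeta u)^2+v^2u^2=\frac{d^2v^2}{1+v^2}\le r^2.
$$

This time lies between release and deadline because $v|u|\le r\le h/2$. Finally, the intruder lies in the arc with probability $\ell/g\ge(1-4/\sqrt m)\min\{1,mw/g\}$. ∎

The deterministic version has an integer parameter $k$. Divide time into frames of length $q=T/(4k)$, and group the frames into rounds of $k$. Divide the cone into $n=\lceil4\theta/q\rceil$ equal sectors, each with $m=\lfloor M/n\rfloor$ vehicles.

In each sector and round, the frame with the fewest crossings is the *pause*. Between consecutive pauses, follow an outcome of Lemma IV.2 that is best for the intruders crossing between them. Use the pauses to change position.

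**Theorem IV.3 (Convoy competitiveness).** *Let $2r\le h$. If $M>25$, then*

$$
c_{\rm rand}\le(1-5/\sqrt M)^{-1}\max\{1,2\theta/(Mw)\}.
$$

*There is also an absolute constant $\xi_0\in(0,1/2)$ such that, if $\xi:=\max\{(1+\theta/T)/M,\ r/h\}\le\xi_0$, then*

$$
c_{\rm det}\le(1+O(\xi^{1/3}))\max\{1,2\theta/(Mw)\}.
$$

*Proof.* The first bound is Lemma IV.2 with $g=2\theta$.

For the second, take $k=\lceil\xi^{-1/3}\rceil$. Then $M/n\ge1/(16k\xi)$, so $m=\Omega(\xi^{-2/3})$. For small $\xi_0$, we also have $w\le3\xi T\le q/2$.

Crossings are known $T/2$ in advance, which is two rounds. At the start of a pause, the next pause and all crossings before it are therefore known. The pause leaves time $w/2$ to finish the old motion, $q/2$ to cross the sector, and $w/2$ to begin the new motion.

Pauses contain at most a fraction $1/k$ of the crossings, and the best outcome does at least as well as the average. The captured fraction of all intruders is thus at least

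$$
(1-1/k)(1-5/\sqrt m)\min\{1,mnw/(2\theta)\}.
$$

Since $mn\ge(1-1/m)M$, the claim follows. ∎

### C. Book and Override

The third algorithm handles slow intruders. Each batch books future vehicle time, and more valuable bookings may displace earlier ones.

The difficulty comes from offline captures made just before a deadline. They cannot be postponed. They also cannot simply be made earlier, since intruders that fit in one capture circle at the perimeter need not fit in one before. We show that two earlier passes recover almost all such captures. An override step then compensates for the cost of the second pass.

Assume $\rho\ge\rho_0$ and $T\ge T_0$. We choose an integer $n$ large in terms of $\rho_0$, and then $T_0$ large in terms of $n$. Constants in $O(1/n)$ depend only on $\rho_0$.

Put $B=T/n^4$, so that $vB\le n^{-4}$. *Block* $i$ is the time interval $[iB,(i+1)B)$. *Period* $j$ consists of blocks $jn^2,\dots,(j+1)n^2-1$. *Batch* $j$ consists of the intruders released in period $j$. Their deadlines lie in period $j+n^2$, called the *home* of the batch.

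Imagine that intruders continue past the perimeter to the origin. For a set $X$ released by time $iB$, let $\ell_i(X)$ be the length of a shortest planar path passing within $r$ of all their positions at time $iB$. This path can be taken polygonal and inside the unit disk.

**Lemma IV.4 (Patching).** *Let $R=\{y_1\le y\le y_2,\ \alpha_1\le\alpha\le\alpha_2\}\subset\mathcal E$, and define $R^\circ$ by the strict inequalities. For any polygonal path $\gamma$, there is a path in $R$ of length at most $|\gamma\cap R^\circ|+32$ that passes within $r$ of every point of $R$ within $r$ of $\gamma$. Here $|\cdot|$ denotes length.*

*Proof.* The path $\gamma$ has finitely many pieces in $R^\circ$. Extend the two ends of $\gamma$ radially, if necessary, so that every piece ends on the boundary of $R$. This boundary is a closed curve of length at most $4\pi+2$. Add the boundary once. Then join the endpoints of the pieces in consecutive pairs along it.

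The resulting multigraph is connected and has even degrees, so it has an Euler tour. The added length is at most $2+2(4\pi+2)<32$. If a point of $R$ is within $r$ of a point outside $R^\circ$, it is also within $r$ of the boundary. ∎

**Lemma IV.5.**

*(a) We have $\ell_{i+1}(X)\le\ell_i(X)$ and $\ell_i(X\cup Y)\le\ell_i(X)+\ell_i(Y)+2$. Given nonnegative weights $\mu_k$ summing to $1$, the set $X$ has a partition with $\ell_i(X_k)\le\mu_k\ell_i(X)$.*

*(b) If $X$ is partitioned into $X_1,\dots,X_m$ by intervals of release time, then $\sum_k\ell_i(X_k)\le\ell_i(X)+32m$.*

*(c) Let $i-2n^2\le i'\le i$. Suppose $X$ is released by time $i'B$ and lies at radius at least $\rho_0/2$ at time $iB$. Then $X$ has disjoint subsets $X',X''$ with*

$$
|X'|\ge|X''|,\qquad |X'|+|X''|\ge(1-O(1/n))|X|,
$$

*and both $\ell_{i'}(X')$ and $\ell_{i'}(X'')$ are at most $(1+O(1/n))(\ell_i(X)+32)$.*

*Proof.* The claims in (a) follow by applying Lemma III.1, joining two paths, and cutting one path, respectively. In (b), the parts occupy polar rectangles with disjoint interiors, so Lemma IV.4 applies.

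For (c), use Lemma IV.4 to obtain a path for $X$ at radius at least $\rho_0/2$. Move it radially outward by $v(i-i')B\le2/n^2$. On this region, the outward map is $(1+\eta^2)$-Lipschitz, where $\eta=2/(n\sqrt{\rho_0})$. Each intruder's earlier position is thus displaced from a point of the new path by a vector $d$ with $|d|\le(1+\eta^2)r$.

Translate the new path by $\eta ru$ and by $-\eta ru$, where $u$ is a uniformly random unit vector. If $|d|\le r/2$, both translates pass within $r$ of the intruder. Otherwise, with probability at least $1-4\eta$, we have $|d\cdot u|\ge4\eta|d|\ge2\eta r$. In that case,

$$
\min_\pm|d\pm\eta ru|^2\le r^2\big((1+\eta^2)^2-4\eta^2+\eta^2\big)\le r^2.
$$

For some $u$, the two translates therefore cover at least $(1-4\eta)|X|$ intruders. Let $X'$ be the set covered by the better translate, and $X''$ the remaining covered intruders. ∎

We can now define the algorithm. It has a parameter $\kappa\ge1$ and a nondecreasing, $2$-Lipschitz function $\phi$ with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$.

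A block is *usable* by an intruder if it lies after the intruder's release period and ends by its deadline. A *plan* $P$ for a batch assigns disjoint subsets $X_i$ of the batch to blocks usable by their members. Its *size* in block $i$ is

$$
\sigma_i(P)=\frac{\ell_i(X_i)}{MB}+n^{-3},
$$

or zero if $X_i$ is empty. We require $\sigma_i(P)\le3$. The *value* of $X_i$ is $\kappa|X_i|$ if block $i$ is in the batch's home, and $|X_i|$ otherwise. Let $\operatorname{val}(P)$ be the total value. A batch has finitely many plans.

The algorithm selects $n$ plans for each batch, allowing repetitions. Each nonempty set $X_i$ in a selected plan becomes a *booking* in block $i$. The booking has *count* $|X_i|/n$, and $1/n$ times the size and value of $X_i$. Its *density* is its value divided by its size. Let $x_i(z)$ be the total size of all bookings made in block $i$ with density above $z$. Define

$$
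\psi(x)=\int_0^x(1-\phi(u))\,du,\qquad \Psi=\sum_i\int_0^\infty\psi(x_i(z))\,dz.
$$

**Algorithm 1: Book and Override.** At the start of each period $p$:

1. Select the $n$ plans for batch $p-1$ whose bookings maximize $\Psi$.
2. In each block of period $p$, keep bookings in decreasing order of density until the next would bring their total size above $1$. Let $a_p$ be the total count kept in the period.
3. Put $j=p-n^2$. Let $g_j$ be the largest number of intruders of batch $j$ that the team could capture during this period, treating none as previously captured. Let $e_j$ be the total count of this batch's bookings already executed.
4. If $a_p\ge g_j-e_j$, execute the kept bookings. Otherwise *override* them and follow a motion attaining $g_j$.

Batches with negative indices are empty.

Bookings are fractional objects. To execute them, we use Alon's necklace theorem [16]: given $m$ continuous finite measures on an interval, at most $(n-1)m$ cuts suffice to divide it into $n$ families of subintervals, each carrying exactly $1/n$ of every measure.

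**Lemma IV.6.** *The kept bookings of a block can be executed within that block, from any vehicle positions. The number of intruders captured from each batch is at least the total count of its executed bookings.*

*Proof.* Let $X_i^k$ be the set assigned to block $i$ by the $k$th selected plan of a batch. Let $\gamma_i^k$ be a shortest polygonal path for it. Associate two measures on $[-\theta,\theta]$ with each pair $(i,k)$: the number of intruders of $X_i^k$ by angle, and the length of $\gamma_i^k\cap\mathcal E$ by angle. There are at most $2n^5$ measures, with finitely many atoms.

Replace each angle carrying an atom by an interval, and spread the atoms uniformly over it. Apply the necklace theorem. Each intruder $f$ receives shares $\pi_k(f)\ge0$, namely the fractions of its interval in the $n$ families. They satisfy

$$
\sum_k\pi_k(f)=1,\qquad\sum_{f\in X_i^k}\pi_k(f)=|X_i^k|/n.\tag{3}
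$$

Family $k$ corresponds to a collection of closed sectors, whose number is bounded in terms of $n$. Their interiors contain at most $1/n$ of the length of $\gamma_i^k$. Apply Lemma IV.4 in each sector and join the paths through the origin. This gives a path in $\mathcal E$ of length at most $\ell_i(X_i^k)/n+C_n$, with $C_n$ depending only on $n$. It covers every $f\in X_i^k$ with $\pi_k(f)>0$.

Executing the booking means capturing these intruders. Each intruder appears at most once in each plan, so (3) gives the assertion about counts.

Suppose a block keeps $N\ge1$ bookings. Their sizes sum to at most $1$. Joining their paths therefore gives length at most

$$
MB-N(MBn^{-4}-C_n-2)\le M(B-3)
$$

when $T_0$ is large. Give each vehicle one of $M$ equal parts. Parametrize a part by $\gamma(t)$, at speed $1-v$, starting at time $iB+2$. The vehicle uses the first two time units to get into position, and then follows $S_{v(t-iB)}(\gamma(t))$. Its speed is at most $1$, and it finishes because $(1-v)(B-2)\ge B-3$. Lemma III.1 shows that it makes the required captures. ∎

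We next convert an offline solution into plans.

**Lemma IV.7.** *The intruders captured by an optimal offline solution can be divided into two classes, of sizes $N_1$ and $N_2$, and each batch $j$ has plans $P'_j,P''_j$, such that:*

*(i) Each intruder in the second class is captured in its batch's home, at least $n$ blocks after that period begins.*

*(ii) In every block, $\sum_j\sigma_i(P'_j)\le1+O(1/n)$.*

*(iii) The plans $P'_j$ and $P''_j$ agree outside the home of batch $j$. Within it, $\sigma_i(P''_j)\le\sigma_i(P'_j)+1+O(1/n)$.*

*(iv) For every $\lambda\in[0,1]$,*

$$
\sum_j\big((1-\lambda)\operatorname{val}(P'_j)+\lambda\operatorname{val}(P''_j)\big)\ge(1-O(1/n))\Big(N_1+\frac{\kappa(1+\lambda)}2N_2\Big).
$$

*Proof.* Let $Y_i$ be the set first captured during block $i$. For an offline path $\gamma$, the curve $t\mapsto S_{v((i+1)B-t)}(\gamma(t))$ has length at most $(1+v)B$ over this block. By Lemma III.1, joining these $M$ curves gives $\ell_{i+1}(Y_i)\le M(B+3)$.

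Call a member of $Y_i$ *late* if its deadline precedes $(i+n+1)B$. Divide $Y_i$ into groups according to batch and lateness. There are at most $n^2+2$ groups, each determined by an interval of release times. Define the *load* of a group $X$ as $\ell_{i+1}(X)/(MB)$. By Lemma IV.5(b), the loads from block $i$ total at most $1+1/n$ when $T_0$ is large.

Call a block *inner* if it is not among the first or last $n$ blocks of its period. The second class consists of the late intruders captured in inner blocks. Their deadlines lie in the same period as their captures, which proves (i).

Give the following groups from block $i$ a window of usable blocks:

- A late group from an inner block gets blocks $i-n,\dots,i-1$. These lie in its home.
- A group released in the period containing $i$ gets the $n^3$ blocks beginning with $i+n^2$.
- Any other group that is not late gets blocks $i+1,\dots,i+n$.

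In each case, the distance from $i$ to the window is at most $1/n$ times the window's length. Groups whose windows lie in a given interval of $b$ blocks therefore come from at most $b(1+2/n)$ blocks. Since the windows are intervals, this verifies the fractional Hall condition. The loads can thus be distributed within their windows so that each block receives at most $(1+1/n)(1+2/n)$.

Distribute each remaining late group equally over the $n^2$ preceding blocks, which are all usable. Only $2n$ of any $n^2$ consecutive blocks are not inner. This adds load $O(1/n)$ to each block.

By Lemma IV.5(a), these distributions can be realized by partitioning the groups into pieces. A piece moved to a later block needs no extra length, and it enters both plans. To a piece moved earlier, apply Lemma IV.5(c). This is allowed because its radii at time $(i+1)B$ are at least $\rho-vB\ge\rho_0/2$. For a piece in the second class, put $X'$ in $P'_j$ and $X'\cup X''$ in $P''_j$. For any other late piece, put $X'\cup X''$ in both plans.

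The number of pieces in a block is bounded in terms of $n$. All additive lengths from patching and joining are therefore at most $MB/n$ when $T_0$ is large. At most $n^2$ batches use a block, so the terms $n^{-3}$ contribute at most $1/n$. This proves (ii) and (iii), and shows that all sizes are at most $3$. Finally, (iv) follows from $|X'|+\lambda|X''|\ge\frac{1+\lambda}2(|X'|+|X''|)$. ∎

For $0\le x\le y\le1$, define

$$
F_\lambda(x,y)=\phi(y)+\lambda\phi(x)+x(1-\phi(x))+\int_x^y(1-\phi(u))\,du.
$$

Let $H$ be the total count of bookings kept in their batch's home, and $W$ the total count of all other kept bookings. Both include bookings that are overridden.

**Lemma IV.8.** *Let $\lambda\in[0,1]$ and $1\le c\le2$. If $F_\lambda(x,y)\le cy$ for all $0\le x\le y\le1$, then*

$$
\sum_j\big((1-\lambda)\operatorname{val}(P'_j)+\lambda\operatorname{val}(P''_j)\big)\le(c+O(1/n))(\kappa H+W).
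$$

*Proof.* Write $x_i^j(z)$ for $x_i(z)$ just after batch $j$ is booked, and put $\omega_i^j=\int_0^\infty\phi(x_i^j(z))\,dz$. Replacing the $k$th selected plan by any plan $P$ cannot increase $\Psi$.

Fix $i$ and $z$, and write $x=x_i^j(z)$. Let $s_k$ and $o$ be the contributions to $x_i(z)$ of the removed and inserted bookings. Both lie in $[0,3/n]$. Since $\phi$ is $2$-Lipschitz and $\psi$ is constant on $[1,\infty)$,

$$
\psi(x-s_k+o)-\psi(x)\ge(o-s_k)(1-\phi(x))-\tfrac3n\big(o+s_k\mathbf 1_{x<2}\big).
$$

Integrate over $z$, and sum over $i$ and $k$. We have $\sum_ks_k=x_i^j-x_i^{j-1}$, $no\le\sigma_i(P)$ and $n\sum_i\int o\,dz=\operatorname{val}(P)$. Hence

$$
(1-\tfrac3n)\operatorname{val}(P)\le\sum_i\sigma_i(P)\omega_i^j+\sum_i\int_0^\infty(x_i^j-x_i^{j-1})\Big(1-\phi(x_i^j)+\tfrac3n\mathbf 1_{x_i^j<2}\Big)dz.\tag{4}
$$

Apply (4) to $P'_j$ and $P''_j$ with weights $1-\lambda$ and $\lambda$, and sum over $j$. We bound the right side separately for each $i$ and $z$.

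The first batch able to use block $i$ is the one whose home contains it. Let $x$ now denote $\min\{1,x_i(z)\}$ just after that batch is booked, and let $y$ denote its final value. By Lemma IV.7(ii) and (iii), the terms involving $\omega_i^j$ contribute at most

$$
(1+O(1/n))(\phi(y)+\lambda\phi(x)).
$$

In the last sum of (4), the first batch contributes $x(1-\phi(x))$, apart from the error term. Since $\phi$ is nondecreasing, later batches contribute at most $\int_x^y(1-\phi)$. The error terms total at most $6y/n$.

The whole contribution is therefore at most $F_\lambda(x,y)+O(y/n)\le(c+O(1/n))y$.

For each block, $\int y\,dz$ is the value obtained by filling capacity $1$ fractionally, in decreasing order of density. Bookings have size at most $3/n$, so Step 2 keeps at least $1-3/n$ of this value. The total value kept is $\kappa H+W$. ∎

**Theorem IV.9 (Book and Override competitiveness).** *Let $\rho\ge\rho_0>0$.*

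*(i) If $T\ge T_0(\rho_0)$, then $c_{\rm det}\le1.99$ for every $\theta$, $r$ and $M$.*

*(ii) Let $0<\varepsilon<1$. If $T\ge T_0(\rho_0,\varepsilon)$, a deterministic algorithm is $(e/(e-1)+\varepsilon)$-competitive against $M$ offline vehicles with capture radius $(1-\varepsilon)r$.*

*Proof.* Let $A$ be the number of intruders captured. A batch whose home is overridden contributes at least $g_j=e_j+(g_j-e_j)$. By Lemma IV.6, every other batch contributes at least the count of its executed bookings. Therefore

$$
A\ge\sum_p\max\{a_p,\ g_{p-n^2}-e_{p-n^2}\}.
$$

The vehicles can reach the offline paths within two time units of the start of a period. Lemma IV.7(i) thus gives $\sum_jg_j\ge N_2$. Since $\sum_pa_p=H+W$ and $\sum_je_j\le W$,

$$
H+W\le A,\qquad N_2\le A+W.\tag{5}
$$

For (i), take $\phi(x)=\min\{1,x^2\}$, $\kappa=21/20$ and $\lambda=5/7$. Then $\kappa(1+\lambda)/2=0.9$, and

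$$
F_\lambda(x,y)=y+y^2-\tfrac13y^3+\lambda x^2-\tfrac23x^3.
$$

For fixed $y$, this is largest at $x=\min\{\lambda,y\}$. If $0<y\le\lambda$, then

$$
F_\lambda/y\le1+(1+\lambda)y-y^2\le1+(1+\lambda)^2/4<1.74.
$$

If $y\ge\lambda$, then $F_\lambda/y\le1+y-y^2/3+\lambda^3/(3y)$. This expression increases on $[\lambda,1]$, so it is at most $5/3+\lambda^3/3<1.7882$.

For large $n$, Lemmas IV.7 and IV.8 give $N_1+0.9N_2\le1.789(\kappa H+W)$. Combining this with (5),

$$
\mathcal O_M(I)=N_1+N_2\le1.879H+1.889W+0.1A\le1.989A.
$$

For (ii), carry out the conversion in Lemma IV.7 starting from paths with capture radius $(1-\varepsilon)r$. Choose $n$ so large that $(1+\eta^2)(1-\varepsilon)\le1$. In Lemma IV.5(c), the outward-shifted path then covers all of $X$ with radius $r$. We may take $X'=X$, and so $\sum_j\operatorname{val}(P'_j)\ge N_1+N_2$.

Now take $\kappa=1$, $\lambda=0$ and $\phi(x)=\min\{1,(e^x-1)/(e-1)\}$. Then

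$$
F_0(x,y)\le\phi(y)+\int_0^y(1-\phi(u))\,du=\frac{e}{e-1}\,y.
$$

Lemma IV.8 and (5) complete the proof, for $n$ large in terms of $\rho_0$ and $\varepsilon$. ∎

## V. Parameter Regimes and Observations

We now combine the bounds. Put $Q=1+\theta/(T+Mw)$.

**Theorem V.1 (Optimal competitive ratio).** *There is an absolute constant $C$ with the following properties.*

*(i) For all parameters, $Q/C\le c_{\rm rand}\le CQ$.*

*(ii) If $M\ge C(1+\theta/(T+r))$, then $Q/C\le c_{\rm det}\le CQ$.*

*(iii) Along any sequence of instances with $2r\le h$ and $Mr/h\to\infty$,*

$$
c_{\rm rand}=(1+o(1))\max\Big\{1,\ \frac{\theta v}{Mr\sqrt{1+v^2}}\Big\}.
$$

*The same holds for $c_{\rm det}$ if also $r/h\to0$ and $MT/\theta\to\infty$.*

*(iv) If $T+Mw<\theta/720$, then $c_{\rm rand}>2$. If $\rho\ge\rho_0$ and $T+Mw\ge T_0(\rho_0)+6\theta$, then $c_{\rm det}\le1.99$.*

*Proof.* All lower bounds follow from Theorem III.4 and $c_{\rm rand}\ge1$. For (iii), note that $T/(Mw)\le h/(2Mr)$.

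For (i), first let $Mw\ge T$. Divide the cone into $\lceil6\theta/(Mw)\rceil\le12Q$ equal sectors, and defend a uniformly random one using Lemma III.2. If instead $Mw<T$, then $2r\le h$, and Theorem IV.1 gives ratio $G=O(Q)$.

For (ii), first let $r>\xi_0h$. Then $w\ge\xi_0(T+r)$, so $Mw\ge6\theta$ for large $C$, and Lemma III.2 gives ratio $1$. If $r\le\xi_0h$, then $M\ge G$ and $\xi\le\xi_0$ for large $C$. The better of Theorems IV.1 and IV.3 gives $O(Q)$.

The upper bounds in (iii) follow from Theorem IV.3, since the hypotheses force $M\to\infty$. For the upper bound in (iv), either Theorem IV.9 applies or $Mw\ge6\theta$. ∎

The table describes the randomized ratio when $r\ll h$ and $T\ll\theta$.

| Team size | Optimal randomized ratio | Algorithm |
|---|---|---|
| $M=O(h/r)$ | $\Theta(\theta v/h)$ | Batch and Replay |
| $h/r\ll M\le2\theta/w$ | $(1+o(1))\,\theta v/(Mr\sqrt{1+v^2})$ | Convoy |
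| $M\ge2\theta/w$ | $1+o(1)$ | Convoy |

In the first regime, neither more vehicles nor a larger capture radius improves the order of the ratio, because the offline team benefits equally. The relevant resource is the warning time $T$. In the other two regimes, a randomized patrol that never observes the intruders is asymptotically optimal.

For one vehicle and fixed $\rho$ and $\theta$, the $2$-competitive guarantee of [3] requires $v=O(r)$. Theorem IV.9 gives a ratio below $2$ on a range of speeds that does not shrink with $r$.

## VI. Conclusion and Future Directions

We determined the order of the optimal randomized ratio for every team size. The same order holds deterministically once the team is a constant factor larger than finiteness requires. For large teams with $2r\le1-\rho$, we obtained the leading constant of the randomized ratio. For sufficiently slow intruders and $\rho$ bounded below, we showed that a deterministic ratio below $2$ is possible at every capture radius.

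The constants $C$ and $T_0$ are large and have not been optimized. Two of the algorithms solve offline routing problems exactly, so efficient versions would be useful. Other open problems are to find the leading constant for small teams, to remove the dependence of $T_0$ on $\rho_0$, and to determine the best ratio against slow intruders.
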